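# One Arbitrarily Small Line Search Error Can Destroy the Acceleration of Wei–Yao–Liu Type Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WYL, MHS and MDL conjugate gradient formulas contain the factor $1-\cos\theta_k$, where $\theta_k$ is the angle between successive gradients. On a strictly convex quadratic with exact line searches they reduce to the linear conjugate gradient method. We show that this equivalence is unstable. For each of these methods, every sufficiently large $\kappa$ and every $K\ge3$, we construct a quadratic in $2K+1$ variables with condition number at most $\kappa$. On it, a suitable relative error of size at most $(C/\sqrt\kappa)^K$ in the first step length, followed by exact searches without restarts, gives $f(x_k)\ge C^{-1}4^{-K}(1-C/\kappa)^kf(x_1)$ for all $k$. Here $\min f=0$ and $C$ is an absolute constant. The order $1/\kappa$ is sharp. With the same problem and the same error, the Fletcher–Reeves, Dai–Yuan, Hestenes–Stiefel and Dai–Liao methods converge at the rate $1-c/\sqrt\kappa$. A clipped MHS formula keeps that rate on every strictly convex quadratic, provided that the single error is at most $c\kappa^{-4}$.

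## 1. Introduction

Conjugate gradient (CG) methods minimize a smooth function $f$ by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},$$

where $g_k=\nabla f(x_k)$. Put $y_{k-1}=g_k-g_{k-1}$. The Fletcher–Reeves, Dai–Yuan, Hestenes–Stiefel and Dai–Liao parameters [1–4] are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},$$

$$\beta_k^{\rm DL}=\max\{\beta_k^{\rm HS},0\}-t\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t\ge0.$$

Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$. Wei, Yao and Liu [5], Yao, Wei and Huang [6], and Yao, Lu and Wei [7] introduced, respectively,

$$\beta_k^{\rm WYL}=(1-\cos\theta_k)\beta_k^{\rm FR},\qquad \beta_k^{\rm MHS}=(1-\cos\theta_k)\beta_k^{\rm DY},\qquad \beta_k^{\rm MDL}=\beta_k^{\rm MHS}-t\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

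We call these the *angle methods*. Their factor is meant to prevent the jamming described by Powell [8] while preserving global convergence.

All seven methods coincide when the searches are exact and

$$f(x)=\tfrac12x^TAx,\qquad A=A^T\succ0. \tag{1}$$

They then need $O(\sqrt\kappa)$ iterations per digit, where $\kappa$ bounds the condition number of $A$. Steepest descent needs $O(\kappa)$. We ask whether the angle methods keep this advantage when just one step length is slightly wrong.

Crowder and Wolfe [9] and Powell [10] showed that a wrong initial direction can replace finite termination by linear convergence. Hestenes and Stiefel [3] studied how errors in orthogonality propagate. For the standard recurrences, Greenbaum [11] and Strakoš and Tichý [12] explained why convergence survives small perturbations. Behavior comparable to steepest descent is known when the preconditioner changes at every step [13], and on classes of nonquadratic strongly convex functions [14, 15]. In those results the disturbance is continually renewed. We know of no earlier stability analysis of the angle methods.

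We prove that a single, arbitrarily small disturbance can reduce an angle method permanently to the rate $1-\Theta(1/\kappa)$, for all large $\kappa$ (Theorems 4 and 9). The slow phase begins while $f(x_k)/f(x_1)$ is still at least of order $4^{-K}$, although the error is at most $(C/\sqrt\kappa)^K$. This is a worst-case result: the problem is tuned, and its dimension grows as the error tends to zero.

Section 2 derives the law by which the error propagates. Section 3 proves the upper and lower bounds. Section 4 treats the classical formulas and the clipped formula, and Section 5 concludes.

## 2. Motivations and Basic Identities

### 2.1. Runs with One Inexact Step

From now on $f$ has the form (1), and $\lambda_-$, $\lambda_+$ are the extreme eigenvalues of $A$. We write $f_k=f(x_k)$, with $f_k=0$ after finite termination.

**Definition 1.** In an *$\varepsilon$-run*, where $|\varepsilon|\le1/4$, the first step length is $1-\varepsilon$ times the exact one and all later step lengths are exact.

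Every step of such a run satisfies the strong Wolfe conditions with parameters $\delta<1/2$ and $\sigma$ as soon as $|\varepsilon|\le\min\{\sigma,1-2\delta\}$. Put

$$N_k=\|g_k\|^2,\qquad \mu_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad \omega_k=\frac{\beta_k}{\beta_k^{\rm DY}},\qquad D_k=\frac{d_k}{-g_k^Td_k},\qquad s_k=\ell_kD_k.$$

Then $g_k^TD_k=-1$. Exactness gives

$$g_{k+1}^TD_k=0,\qquad \ell_k=\frac1{D_k^TAD_k}=2(f_k-f_{k+1})\qquad(k\ge2),$$

$$D_k=\omega_kD_{k-1}-g_k/N_k\qquad(k\ge3). \tag{2}$$

For $k\ge4$, the multiplier $\omega_k$ equals $1$ for FR and DY, $1-g_k^Tg_{k-1}/N_k$ for HS, and $1-\cos\theta_k$ for the angle methods. The same holds for $k=3$, except that FR and WYL carry the extra factor $-g_2^Td_2/N_2$.

### 2.2. Propagation of the Error

For $k\ge2$, define the *orthogonality defect* $E_k$ and two auxiliary quantities by

$$E_k=\frac{g_k^Tg_{k+1}}{\ell_k}=\frac{N_k}{\ell_k}+g_k^TAD_k,\qquad W_k=2f_k\|D_k\|^2,\qquad Q_k=W_k+x_k^TD_k. \tag{3}$$

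The Cauchy–Schwarz inequality gives

$$|Q_k-W_k|\le(W_k/\lambda_-)^{1/2}. \tag{4}$$

**Lemma 2.** *For $k\ge3$,*

$$E_k=\omega_k\big[E_{k-1}+(\omega_k-1)N_k/\ell_{k-1}\big], \tag{5}$$

$$W_k=2f_k/N_k+\omega_k^2(f_k/f_{k-1})W_{k-1}, \tag{6}$$

$$Q_k=\omega_k^2Q_{k-1}+\omega_k(1-\omega_k)x_k^TD_{k-1}. \tag{7}$$

*Proof.* By (2) and (3),

$$E_k=D_k^TA(N_kD_k+g_k)=\omega_kN_kD_k^Ty_{k-1}/\ell_{k-1}.$$

Also $N_kD_k^Ty_{k-1}=(\omega_k-1)N_k+g_k^Tg_{k-1}$, which gives (5). The two terms in (2) are orthogonal, which gives (6). Since $x_k^Tg_k=2f_k$, we have

$$Q_k=2\omega_k^2f_k\|D_{k-1}\|^2+\omega_kx_k^TD_{k-1}.$$

Finally, $2f_k=2f_{k-1}-\ell_{k-1}$ and $x_k=x_{k-1}+\ell_{k-1}D_{k-1}$ imply $2f_k\|D_{k-1}\|^2+x_k^TD_{k-1}=Q_{k-1}$. This proves (7). □

**Lemma 3.** *Suppose that $1+\varepsilon(\omega_2-1)>0$, and put $\tilde\omega=\omega_2/(1+\varepsilon(\omega_2-1))$. Then $d_2$ is a descent direction, and*

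$$D_2=\tilde\omega D_1-(1-\varepsilon\tilde\omega)g_2/N_2, \tag{8}$$

$$(1-\varepsilon\tilde\omega)E_2=\tilde\omega\left[\frac{(\tilde\omega-1)N_2+(1-\varepsilon\tilde\omega)\varepsilon N_1}{\ell_1}-\frac{\varepsilon N_2}{\ell_2}\right]. \tag{9}$$

*Proof.* We have $g_2^TD_1=-\varepsilon$ and $d_2=-g_2+\omega_2N_2D_1/(1-\varepsilon)$. Hence

$$-g_2^Td_2=N_2\frac{1+\varepsilon(\omega_2-1)}{1-\varepsilon}>0,$$

and (8) follows. Thus $E_2=\tilde\omega D_2^TA(N_2D_1+\varepsilon g_2)$. Substituting $AD_1=(g_2-g_1)/\ell_1$ and $D_2^TAg_2=E_2-N_2/\ell_2$ gives (9). □

The hypothesis of Lemma 3 holds for the angle methods. Indeed, $0\le\omega_2\le5/2$ for WYL and MHS, and the last term of $\beta_2^{\rm MDL}$ adds $t\ell_1\varepsilon^2/N_2\ge0$ to $\varepsilon\omega_2$.

### 2.3. Motivations

By (5), DY conserves the defect and HS annihilates it. For the angle methods and $k\ge4$,

$$\cos\theta_k=\frac{E_{k-1}\ell_{k-1}}{\|g_k\|\,\|g_{k-1}\|},\qquad E_k=(1-\cos\theta_k)(1-\mu_k)E_{k-1}. \tag{10}$$

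The ratio $\mu_k$ can have order $\sqrt\kappa$ in the linear CG method, so the defect can grow. Our example uses (10) in three stages.

1. Spikes in the gradient norm multiply the defect by a factor of order $\sqrt\kappa$ every two steps.
2. The run then follows a pattern with $g_{k+1}\approx-g_k/2$ and $\omega_k\approx2$, during which $Q_k$ grows to order $\kappa$.
3. One step with $\mu_k=1$ annihilates the defect. From then on $\omega_k=1$, so $Q_k$ stays large and forces slow convergence.

## 3. Convergence Analysis

### 3.1. An Upper Bound

**Theorem 4.** *Let $\lambda_+/\lambda_-\le\kappa$. Every $\varepsilon$-run of an angle method satisfies $\limsup_k f_k^{1/k}\le e^{-1/(10\kappa)}$.*

*Proof.* Let $k\ge3$. The parameter $t$ plays no role from here on, so we may scale $A$ to have $\lambda_-=1$. Then $2f_k\le N_k$.

Put $Z_k=\|y_k\|^2/(2f_k)$. Since $\|y_k\|^2\le\kappa\ell_k$, we have $f_{k+1}\le(1-Z_k/\kappa)f_k$. From $D_k^Ty_k=1$ we get $Z_k\ge1/W_k$. Moreover, $\|y_k\|^2/N_k$ is at least $\sin^2\theta_{k+1}$ if $\theta_{k+1}$ is acute, and at least $1$ otherwise. Hence $Z_k\ge\min\{\omega_{k+1},1\}$.

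Put $\bar W_k=\max\{W_k,1\}$. By (6), $\bar W_{k+1}\le5\bar W_k$ always holds. If $Z_k<1/4$, then $W_k>4$ and $\omega_{k+1}<1/4$, so $\bar W_{k+1}\le\frac5{16}\bar W_k$. As $\bar W_k\ge1$, the indices with $Z_k\ge1/4$ have lower density at least $\log(16/5)/\log16>2/5$. The assertion follows. □

### 3.2. The Test Problem

We prescribe the CG residuals and build the matrix from them, an idea that goes back to [3]. Fix $K\ge3$ and a small $h>0$. Put $\tau=1/100$ and $\nu=\sqrt5\,\tau$. For $(z,\zeta)$ in a small closed disc $U$ centered at $(\sqrt8,1/\sqrt3)$, put

$$\psi=\frac z{\sqrt{1+z^2}},\qquad a_*=\frac{\nu^2}{1+\nu^2},\qquad b_*=\frac{z(z-1)(1-\psi)}{\nu},$$

$$\rho_j=2^{K-j},\quad q_j=\rho_j^{-2}\quad(j\le K),\qquad \rho_{K+1}=a_*/z,\qquad q_{K+1}=\zeta^2b_*^2-\psi^2.$$

At the center $\zeta b_*>7$, so we may assume that $q_{K+1}>1$ on $U$.

Let $r_j$ be $\rho_j$ times the $j$th coordinate vector of $\mathbb R^{K+1}$, and let $r_{K+2}=0$. Let $e_1,\dots,e_K$ be the coordinate vectors of $\mathbb R^K$. Define

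$$B=\sum_{j=1}^{K+1}q_j(r_{j+1}-r_j)(r_{j+1}-r_j)^T,\qquad G=-\sum_{j=1}^K\rho_j^{-1}e_j(\tau r_j+\tau^{-1}r_{j+1})^T,$$

$$2f(x)=x'^TBx'+\|Gx'+x''/h\|^2,\qquad x=(x',x'')\in\mathbb R^{K+1}\times\mathbb R^K. \tag{11}$$

The starting point is determined by $g_1=(r_1,0)$.

Below, $C$, $c$ and the constants in $O(\cdot)$ and $\asymp$ are independent of $K$, $h$ and $(z,\zeta)$. We always take $h$ below a sufficiently small absolute constant.

The matrix $B$ equals $LL^T$, where $L$ is bidiagonal with diagonal entries of size $\asymp1$. Each subdiagonal entry is, in modulus, at most half the diagonal entry in its column. Thus $\|B\|$, $\|B^{-1}\|$ and $\|G\|$ are $O(1)$, and the Hessian $A$ of (11) satisfies

$$\lambda_-\ge c,\qquad h^{-2}\le\lambda_+\le Ch^{-2}. \tag{12}$$

Write $g_k=(u_k,a_k)$ and $D_k=(v_k,D_k'')$, and put $b_k=Gv_k+D_k''/h$. Then $AD_k=(Bv_k+G^Tb_k,\;b_k/h)$. For $k\ge2$ the iteration reads

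$$\begin{aligned}
&1/\ell_k=v_k^TBv_k+\|b_k\|^2,\qquad u_{k+1}=u_k+\ell_k(Bv_k+G^Tb_k),\qquad a_{k+1}=a_k+\ell_kb_k/h,\\
&v_{k+1}=\omega_{k+1}v_k-\frac{u_{k+1}}{N_{k+1}},\qquad b_{k+1}=\omega_{k+1}b_k-\frac{Gu_{k+1}+a_{k+1}/h}{N_{k+1}}.
\end{aligned} \tag{13}$$

Two exact consequences of (13) will control the cancellations in it. First, let $\Pi$ be the orthogonal projection onto $a_{k+1}^\perp$. Since $\Pi b_k/h=-\Pi a_k/\ell_k$ and $g_{k+1}^Tg_{k+2}=E_{k+1}\ell_{k+1}$,

$$a_{k+2}=\frac{E_{k+1}\ell_{k+1}-u_{k+1}^Tu_{k+2}}{\|a_{k+1}\|^2}\,a_{k+1}-\ell_{k+1}\Pi\left(\frac{\omega_{k+1}a_k}{\ell_k}+\frac{Gu_{k+1}}{hN_{k+1}}\right). \tag{14}$$

Second, let $J_k=a_k\wedge b_k$, so that $\|J_k\|^2=\|a_k\|^2\|b_k\|^2-(a_k^Tb_k)^2$. Then

$$J_{k+1}=\omega_{k+1}J_k-a_{k+1}\wedge Gu_{k+1}/N_{k+1}. \tag{15}$$

The unperturbed run is described by

$$p_j=-\sum_{i\le j}r_i/\rho_i^2,\qquad \bar b_j=\tau e_j/\rho_j,\qquad \bar\ell=\frac1{1+\tau^2},\qquad \bar\mu=\frac{\tau\bar\ell}h.$$

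Since $(r_{j+1}-r_j)^Tp_i=\delta_{ij}$, we have $Bp_j=q_j(r_{j+1}-r_j)$ and $p_i^TBp_j=q_j\delta_{ij}$. Direct substitution gives $Gp_1=\bar b_1$ and, for $j<K$,

$$\begin{gathered}
\bar\ell\rho_j^2(Bp_j+G^T\bar b_j)=-r_j,\qquad \bar\ell\rho_j^2(\tau^2Bp_j-G^T\bar b_j)=r_{j+1},\\
-\bar b_j/\tau^2-Gr_{j+1}/\rho_{j+1}^2=\bar b_{j+1}.
\end{gathered} \tag{16}$$

We measure the deviation from that run at $k=2j-1$ by

$$\Delta_j=\frac{\|u_k-r_j\|+\|a_k\|/h}{\rho_j}+\rho_j\big(\|v_k-p_j\|+\|b_k-\bar b_j\|\big).$$

Rescaling $x_1$ leaves $A$, $\omega_k$, $\mu_k$, $E_k$ and $W_k$ unchanged. Working "in units $\rho_j=1$" means dividing all $g_k$ and $r_i$ by $\rho_j$, and multiplying all $D_k$, $p_i$ and $\bar b_i$ by $\rho_j$.

Multiplying $f$ by a constant is equivalent to dividing $t$ by that constant. We may therefore assume that $t\le1$.

### 3.3. Growth of the Defect

Let $\chi=1$ for WYL and FR, and $\chi=0$ for the other methods. Put

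$$\Gamma=-\frac{\bar\mu^2(\chi+\tau^{-2})}{\bar\ell},\qquad \Lambda=(1-\bar\mu)\Big(1-\frac1{2\bar\mu}\Big).$$

Thus $|\Gamma|\asymp h^{-2}$ and $|\Lambda|\asymp h^{-1}$.

**Lemma 5.** *Let $\varepsilon=O(h^3)$ be nonzero. In units $\rho_1=1$, all seven methods satisfy*

$$E_2=\Gamma\varepsilon(1+O(h)),\qquad \ell_2\asymp1,\qquad N_3\asymp1,\qquad \|D_2\|=O(1).$$

*For the angle methods, moreover, $E_3=\Gamma\varepsilon(1+O(h))$ and $\Delta_2=O(|E_3|)$.*

*Proof.* By (16), $\ell_1=(1-\varepsilon)\bar\ell$, $u_2=\varepsilon r_1$ and $ha_2=\ell_1\bar b_1$. Hence $N_2=\bar\mu^2(1+O(\varepsilon))$ and $\cos\theta_2=O(h\varepsilon)$.

The definitions of the seven parameters give $\omega_2=1-\chi\varepsilon+O(h\varepsilon)$, and $\tilde\omega$ has the same expansion. By (8), $\|D_2\|=O(1)$ and

$$v_2=p_1+O(\varepsilon),\qquad b_2=-\bar b_1/\tau^2+O(\varepsilon),\qquad \ell_2=\tau^2\bar\ell+O(\varepsilon).$$

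Now (9) gives the formula for $E_2$. By (13) and (16), $u_3=r_2+O(\varepsilon)$ and $a_3=O(\varepsilon/h)$.

For the angle methods, $\cos\theta_3=O(hE_2)$ and $-g_2^Td_2/N_2=1+O(\varepsilon)$. Thus $\omega_3=1+O(hE_2)$, and (5) gives $E_3=E_2(1+O(h))$. Finally, (13) and (16) give $\Delta_2=O(|\varepsilon|/h^2)$. □

**Lemma 6.** *Consider an angle method with $0<|\Gamma\Lambda^{K-2}\varepsilon|\le1$. Then*

$$E_{2j-1}=\Gamma\Lambda^{j-2}\varepsilon\,(1+O(h))\qquad(2\le j\le K). \tag{17}$$

*If $\Gamma\Lambda^{K-2}\varepsilon=-1$, then at $n=2K-1$, up to errors $O(h)$,*

$$u_n=r_K,\quad a_n=0,\quad v_n=p_K,\quad b_n=\nu\hat e,\quad E_n=-1,\qquad\text{where }\hat e=\frac{e_K+2e_{K-1}}{\sqrt5}. \tag{18}$$

*Proof.* Let $2\le j<K$ and $k=2j-1$, and use units $\rho_j=1$. Suppose that $|E_k|\le2/|\Lambda|$ and $\Delta_j\le\sqrt h$. Put $\eta=\Delta_j+|E_k|$. By (13) and (16), up to errors $O(\eta)$,

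$$\ell_k=\bar\ell,\qquad u_{k+1}=0,\qquad ha_{k+1}=\tau\bar\ell e_j,\qquad \mu_{k+1}/\bar\mu=1.$$

By (10), $\omega_{k+1}=1+O(h\eta)$ and $E_{k+1}=(1-\bar\mu)E_k(1+O(\eta))=O(1)$. Hence, again up to errors $O(\eta)$,

$$v_{k+1}=p_j,\qquad b_{k+1}=-\bar b_j/\tau^2,\qquad \ell_{k+1}=\tau^2\bar\ell,\qquad u_{k+2}=r_{j+1}.$$

In (14), the projected term and the term containing $u_{k+1}^Tu_{k+2}$ are $O(h\eta)$. Therefore

$$a_{k+2}/h=\tau E_{k+1}e_j+O(\eta).$$

It follows that $N_{k+2}=1/4+O(\eta)$ and $\omega_{k+2}=1+O(hE_{k+1})=1+O(\eta)$. Another use of (10), (13) and (16) gives

$$E_{k+2}=\Lambda E_k(1+O(\eta)),\qquad E_{k+1}=E_{k+2}+O(\eta),$$

$$v_{k+2}=p_{j+1}+O(\eta),\qquad b_{k+2}=\bar b_{j+1}-4\tau E_{k+2}e_j+O(\eta). \tag{19}$$

In particular, $\Delta_{j+1}\le C|E_{k+2}|+C\eta$. Choose $C_1\ge2C$ so large that Lemma 5 gives $\Delta_2\le C_1|E_3|$. If $\Delta_j\le C_1|E_k|$, then $\eta=O((C_1+1)h|E_{k+2}|)$. For small $h$ this yields $\Delta_{j+1}\le C_1|E_{k+2}|$.

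Along this induction the numbers $\eta$ are dominated by a geometric sequence with sum $O(h)$. The accumulated factors $1+O(\eta)$ therefore have product $1+O(h)$. This preserves both suppositions for $j<K$ and proves (17).

For $j=K-1$ we have $\eta=O(h)$. Returning to the original units divides $b_{k+2}$ in (19) by $\rho_{K-1}=2$, and (18) follows. □

From now on we take

$$\varepsilon=-\frac1{\Gamma\Lambda^{K-2}},\qquad\text{so that}\qquad 0<|\varepsilon|\le(Ch)^K. \tag{20}$$

The second stage is described by the planar coordinates

$$w_k=(X_k,Y_k)=\Big(-h\,a_k^Tb_k,\ \ h\|a_k\|(v_k^TBv_k)^{1/2}\Big).$$

Put $k_0=n+4$, $v_*=p_{K+1}-\psi p_K$ and $\omega_*=1-(1+z^2)^{-1/2}$, and define

$$F(z,\zeta)=\Big(1-\frac{\omega_*}{1+\zeta^2},\ \frac{\omega_*\zeta}{1+\zeta^2}\Big).$$

The value $F=(X,Y)$ determines $\zeta=Y/(1-X)$, then $\omega_*$, and then $z$. Hence $F$ is a diffeomorphism near the center of $U$. It maps that center to

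$$P=\big(1/2,\ 1/\sqrt{12}\big).$$

**Lemma 7.** *Under (20), an angle method satisfies*

$$w_{k_0}=F(z,\zeta)+O(h),\qquad \|a_{k_0}\|\asymp1/h,\qquad J_{k_0}=O(h).$$

*Also, up to errors $O(h)$, we have $x'_{n+3}=-p_{K+1}/q_{K+1}$, $v_{n+3}=v_*$ and $v_{k_0}=\omega_*v_*$. Finally, $\ell_{n+3}=O(1)$.*

*Proof.* The sign $\doteq$ denotes equality up to $O(h)$. We apply (10) and (13) four times, starting from (18).

*Iterate $n+1$.* We have $\ell_n\doteq1/(1+\nu^2)$, $u_{n+1}=O(1)$ and $ha_{n+1}\doteq(a_*/\nu)\hat e$. Hence

$$\omega_{n+1}\doteq1,\quad hE_{n+1}\doteq a_*/\nu,\quad v_{n+1}\doteq p_K,\quad b_{n+1}\doteq-\hat e/\nu,\quad \ell_{n+1}\doteq a_*.$$

*Iterate $n+2$.* Since $\ell_n+\ell_{n+1}\doteq1$ and $\ell_nb_n+\ell_{n+1}b_{n+1}\doteq0$, we get $u_{n+2}\doteq r_K+Bp_K=r_{K+1}$. By (14), $a_{n+2}\doteq a_*\hat e$. Thus

$$N_{n+2}\doteq\bar N:=a_*^2(1+z^{-2}),\qquad \cos\theta_{n+2}\doteq\psi,\qquad \mu_{n+2}\doteq0.$$

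Consequently,

$$hE_{n+2}\doteq\frac{(1-\psi)a_*}\nu,\qquad v_{n+2}\doteq(1-\psi)p_K-\frac{r_{K+1}}{\bar N},\qquad hb_{n+2}\doteq-\frac{a_*\hat e}{\bar N}.$$

Since $a_{n+2}\wedge b_{n+1}\doteq0$, we also have $J_{n+2}\doteq-a_*\hat e\wedge Gr_{K+1}/\bar N$.

*Iterate $n+3$.* Now $\ell_{n+2}/h^2\doteq\bar N^2/a_*^2$. Hence $u_{n+3}\doteq r_{K+1}$ and $a_{n+3}\doteq-a_*\hat e/z^2$. This gives

$$N_{n+3}\doteq\bar N/z^2,\qquad \mu_{n+3}\doteq1/z,\qquad \omega_{n+3}\doteq1,$$

$$hE_{n+3}\doteq a_*b_*/z^2,\qquad v_{n+3}\doteq v_*,\qquad hb_{n+3}\doteq0.$$

In particular, $b_{n+3}=O(1)$. The second expression for $E_k$ in (3) then gives $a_{n+3}^Tb_{n+3}\doteq hE_{n+3}$. In (15) the two terms cancel to leading order, so $J_{n+3}\doteq0$. These two facts imply $b_{n+3}\doteq-b_*\hat e$.

By (11), $u_k=Bx_k'+hG^Ta_k$. Hence $x'_{n+3}\doteq B^{-1}r_{K+1}=-p_{K+1}/q_{K+1}$.

*Iterate $k_0$.* We have $v_*^TBv_*=q_{K+1}+\psi^2=\zeta^2b_*^2$. Therefore $u_{k_0}=O(1)$ and

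$$\ell_{n+3}\doteq\frac1{(1+\zeta^2)b_*^2},\qquad ha_{k_0}\doteq-\frac{\hat e}{(1+\zeta^2)b_*},\qquad \cos\theta_{k_0}\doteq\frac1{\sqrt{1+z^2}}.$$

Thus $v_{k_0}\doteq\omega_*v_*$ and $b_{k_0}\doteq(1+\zeta^2-\omega_*)b_*\hat e$. This gives the formula for $w_{k_0}$, and (15) gives $J_{k_0}\doteq0$. □

### 3.4. A Planar Map

On the half-disc $\Omega=\{w=(X,Y):Y>0,\ X^2+Y^2<X\}$, define

$$m(w)=\frac X{X^2+Y^2}-1>0,\qquad T(w)=\big(1-2m(w)X,\ 2m(w)Y\big),$$

$$S(w)=\Big(m(1-X,Y)+\frac12\Big)(1-X,\,Y).$$

The half-disc is symmetric under $X\mapsto1-X$, and

$$m(S(w))=\frac1{2m(1-X,Y)+1}\in(0,1).$$

Hence $S$ maps $\Omega$ into itself and $T(S(w))=w$.

**Lemma 8.** *Every orbit of $S$ in $\Omega$ converges to $P$. In a suitable norm, $S$ contracts by the factor $3/4$ near $P$.*

*Proof.* Put $H(w)=Y(X-X^2-Y^2)$. Using $X=(1+m)(X^2+Y^2)$, we find

$$H(T(w))=4m(1-m)H(w),\qquad m=m(w).$$

Along an orbit of $S$, the values of $H$ are therefore positive, nondecreasing and bounded. So the orbit stays in a compact subset of $\Omega$, and $m\to1/2$ along it.

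Any limit point $w$ satisfies $m(w)=m(S(w))=1/2$. These equations read

$$X^2+Y^2=\tfrac23X,\qquad (1-X)^2+Y^2=\tfrac23(1-X),$$

so $w=P$. The Jacobian of $T$ at $P$ is

$$\begin{pmatrix}1/2&9/\sqrt{12}\\-3/\sqrt{12}&-1/2\end{pmatrix},$$

which has trace $0$ and determinant $2$. The Jacobian of $S$ at $P$ thus has spectral radius $1/\sqrt2<3/4$. □

### 3.5. The Lower Bound

**Theorem 9.** *There are absolute constants $C>1$ and $\kappa_0>C^2$ with the following property. Let the method be WYL, MHS, or MDL with any $t\ge0$. For every $\kappa\ge\kappa_0$ and $K\ge3$, there exist a quadratic (1) on $\mathbb R^{2K+1}$ with condition number at most $\kappa$, a point $x_1\ne0$, and an error $0<|\varepsilon|\le(C/\sqrt\kappa)^K$ such that the $\varepsilon$-run satisfies*

$$f_k\ge C^{-1}4^{-K}(1-C/\kappa)^kf_1\qquad\text{for all }k\ge1.$$

*Proof.* Use (11) and (20), with $h\asymp\kappa^{-1/2}$ chosen so that (12) bounds the condition number by $\kappa$. It remains to choose $(z,\zeta)$. We do this by a topological shooting argument, in the spirit of covering relations [16].

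*Step 1: one iteration follows $T$.* For $k\ge n$ we have $f_k\le f_n=O(1)$. Since

$$2f_k=x_k'^TBx_k'+h^2\|a_k\|^2,\qquad u_k=Bx_k'+hG^Ta_k,$$

it follows that $u_k=O(1)$.

Suppose that $w_k$ lies in a fixed compact subset of $\Omega$, that $\|a_k\|$ is sufficiently large, and that $h\|J_k\|\,\|a_k\|\le1$. Then

$$hb_k=-\frac{X_ka_k}{\|a_k\|^2}+O(\|a_k\|^{-2}),\qquad \frac{h^2\|a_k\|^2}{\ell_k}=X_k^2+Y_k^2+O(\|a_k\|^{-2}). \tag{21}$$

By (13), $a_{k+1}=-m(w_k)a_k+O(1)$. It follows that, up to errors $O(1/\|a_k\|)$,

$$\frac{\|a_{k+1}\|}{\|a_k\|}=m(w_k),\qquad \mu_{k+1}=m(w_k),\qquad \omega_{k+1}=2,\qquad w_{k+1}=T(w_k). \tag{22}$$

*Step 2: a backward plan.* We fix a small constant $\vartheta$, then a large constant $R$, and then take $h$ small. The constants in Steps 2 and 3 do not depend on $R$. Choose the integer $M$ by $Rh\le2^{-M}<2Rh$.

Let $\Xi=\Xi_0\times\dots\times\Xi_{M+1}$, where

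$$\Xi_i=\{\xi_i\in\mathbb R^2:\|\xi_i\|_\infty\le\vartheta2^{i-M}\}\quad(0\le i\le M),\qquad \Xi_{M+1}=[-\vartheta,\vartheta].$$

A point $\xi\in\Xi$ is a guess for the errors in Lemma 7 and in (22). Define

$$\hat w_M=\frac{(1,1)}{2(2-\xi_{M+1})},\qquad \hat w_{i-1}=S(\hat w_i-\xi_i)\quad(1\le i\le M),\qquad (z,\zeta)=F^{-1}(\hat w_0-\xi_0).$$

Note that $m(\hat w_M)=1-\xi_{M+1}$.

By Lemma 8, the $S$-orbit of $(1/4,1/4)$ enters the contraction neighborhood of $P$ after a fixed number of steps. For small $\vartheta$, every plan does the same and then stays there. Hence all $\hat w_i$ are defined, lie in a fixed compact subset of $\Omega$, and satisfy

$$\|\hat w_i-P\|\le C(3/4)^{M-i}.$$

For small $h$, the point $(z,\zeta)$ therefore lies in $U$, and it depends continuously on $\xi$. Since $m(P)=1/2$, we also have

$$\prod_{l<i}m(\hat w_l)\asymp2^{-i}\qquad(0\le i\le M+1). \tag{23}$$

*Step 3: one guess is correct.* Run the method on the problem with these values of $(z,\zeta)$. The observed errors are

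$$\varphi_0=w_{k_0}-F(z,\zeta),\qquad \varphi_i=w_{k_0+i}-T(\hat w_{i-1})\quad(1\le i\le M),\qquad \varphi_{M+1}=\mu_{k_0+M+1}-m(\hat w_M).$$

Put $\mathcal K_{-1}=\Xi$ and $\mathcal K_i=\{\xi\in\mathcal K_{i-1}:\varphi_i(\xi)=\xi_i\}$. We claim that $\varphi_i$ maps $\mathcal K_{i-1}$ continuously into $\Xi_i$. For $i=0$, Lemma 7 gives $\varphi_0=O(h)=O(2^{-M}/R)$, which suffices when $R$ is large.

Let $0\le i\le M$ and $\xi\in\mathcal K_i$. Then $w_{k_0+l}=\hat w_l$ for $l\le i$. We verify inductively that, for $l\le i+1$,

$$\|a_{k_0+l}\|\asymp2^{-l}/h\asymp R\,2^{M-l},\qquad \|J_{k_0+l}\|=O\big((l+1)2^lh\big). \tag{24}$$

These bounds hold for $l=0$ by Lemma 7. At any $l\le i$ they imply the hypotheses of Step 1, because $(M+1)h\to0$ as $h\to0$.

By (22), the ratio of $\|a_{k_0+l+1}\|$ to $\|a_{k_0}\|\prod_{l'\le l}m(\hat w_{l'})$ is a product of factors $1+O(2^{l'-M}/R)$. For large $R$ this ratio stays in $[1/2,2]$. With (23), this gives the first bound at $l+1$. The second follows from (15) and $0\le\omega_k\le2$.

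Now (22) gives $\varphi_{i+1}=O(2^{i-M}/R)$, so $\varphi_{i+1}\in\Xi_{i+1}$ for large $R$. No gradient encountered so far vanishes, so $\varphi_{i+1}$ is continuous. The claim is proved, and each $\mathcal K_i$ is compact.

By the Tietze theorem, each $\varphi_i$ extends to a continuous map $\Xi\to\Xi_i$. By the Brouwer theorem, the product of these extensions has a fixed point $\xi$. Induction on $i$ shows that $\xi\in\mathcal K_{M+1}$.

Fix this $\xi$, put $k_*=k_0+M+1$, and regard $R$ as an absolute constant from now on. Then

$$\mu_{k_*}=1,\qquad \|a_{k_*}\|\asymp1,\qquad Y_{k_*}\asymp1,\qquad\text{and hence}\qquad \|D_{k_*}\|\ge\|v_{k_*}\|\ge c/h. \tag{25}$$

*Step 4: the objective is still large.* Let $\bar y=(1-\psi)r_{K+1}-r_K$. Then $\bar y^Tp_K=1$ and $\bar y^Tp_{K+1}=\psi$, so $\bar y^Tv_*=0$. By Lemma 7,

$$\bar y^Tx'_{k_0}=-\psi/q_{K+1}+O(h),\qquad \bar y^Tv_{k_0}=O(h).$$

For $0\le i\le M$, (13) and (24) give

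$$|\bar y^Tv_{k_0+i+1}|\le2|\bar y^Tv_{k_0+i}|+O(4^ih^2).$$

As $2^Mh\le1$, this yields $\bar y^Tv_{k_0+i}=O(2^ih)$. By (21) and (24), $\ell_{k_0+i}=O(4^{-i})$. Summing $x'_{k+1}-x'_k=\ell_kv_k$, we obtain

$$\bar y^Tx'_{k_*}=-\psi/q_{K+1}+O(h).$$

Thus $f_{k_*}\ge c$. By (25), $W_{k_*}\ge ch^{-2}$.

*Step 5: the slow rate is permanent.* Since $\mu_{k_*}=1$, (10) gives $E_k=0$ for $k\ge k_*$ and $\omega_k=1$ for $k>k_*$. By (7), $Q_k=Q_{k_*}$ for $k\ge k_*$. Applying (4) at $k_*$ and at $k$ shows that $W_k\ge ch^{-2}$, with a smaller $c$. Therefore

$$\frac{f_{k+1}}{f_k}=1-\frac1{2f_kD_k^TAD_k}\ge1-\frac1{\lambda_-W_k}\ge1-Ch^2\qquad(k\ge k_*).$$

In particular, the run never terminates. Finally, $f_k\ge c$ for $k\le k_*$, and $f_1\le N_1/(2\lambda_-)\le C4^K$. The theorem follows. □

Letting $K$ grow and using Theorem 4 gives the worst-case rate.

**Corollary 10.** *Fix an angle method, $\kappa\ge\kappa_0$ and any $\varepsilon_0\in(0,1/4]$. Consider all $\varepsilon$-runs with $|\varepsilon|\le\varepsilon_0$ on quadratics (1) of any dimension and condition number at most $\kappa$. The supremum of $\limsup_kf_k^{1/k}$ over these runs lies between $1-C/\kappa$ and $e^{-1/(10\kappa)}$.*

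## 4. Comparison with Other Formulas

Both results of this section use the potential $\Psi_k=f_{k+1}/\|D_k\|^2$. The next estimate is related to the acceleration argument of Nemirovsky and Yudin [14]; see also [17].

**Lemma 11.** *If $k\ge3$ and $E_k\le\lambda_+$, then*

$$\omega_k^2\Psi_k\le e^{-1/\sqrt{\lambda_+W_k}}\,\Psi_{k-1},\qquad 2f_{k+1}^2\le W_k\Psi_k.$$

*Proof.* We have $\lambda_+\ell_k\ge\|y_k\|^2\ge N_k-2E_k\ell_k$, so $\ell_k\ge N_k/(3\lambda_+)$. Put $\gamma_1=\ell_k/(2f_k)$ and $\gamma_2=1/(N_k\|D_k\|^2)$. By (2),

$$\omega_k^2\Psi_k/\Psi_{k-1}=(1-\gamma_1)(1-\gamma_2)\le e^{-2\sqrt{\gamma_1\gamma_2}}.$$

Since $\gamma_1\gamma_2\ge1/(3\lambda_+W_k)$, the first inequality follows. The second is equivalent to $f_{k+1}\le f_k$. □

**Theorem 12.** *For the quadratic, starting point and error constructed in Theorem 9, the $\varepsilon$-runs of FR, DY, HS and DL (with the same $t$) satisfy*

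$$f_k\le Ce^{-ck/\sqrt\kappa}f_1,$$

*where $C,c>0$ are absolute constants.*

*Proof.* Use units $\rho_1=1$, so that $f_1\asymp1$. By Lemma 5, $E_2=O(h)$. Hence $\omega_3=1+O(h)$ for all four methods, and the truncation in DL is inactive. It follows that $W_3$, $Q_3$ and $\Psi_3$ are $O(1)$.

By (5), $E_3=O(h)$ for FR and DY, and $E_3=0$ for HS and DL. In all four cases, induction gives $\omega_k=1$ for $k\ge4$. Lemma 2 shows that $E_k$ and $Q_k$ are constant for $k\ge3$, and (4) gives $W_k=O(1)$. Lemma 11 and (12) complete the proof. □

The growth in Lemma 6 occurs at steps with $\mu_k>1$. This suggests using the HS parameter at those steps:

$$\beta_k^{\rm clip}=\frac{g_k^T\big(g_k-\min\{\mu_k,1\}g_{k-1}\big)}{d_{k-1}^Ty_{k-1}}. \tag{26}$$

Like the MHS parameter, it satisfies $0\le\omega_k\le2$.

**Theorem 13.** *There are absolute constants $C,c>0$ such that, on every quadratic (1) with condition number at most $\kappa$, every $\varepsilon$-run of (26) with $|\varepsilon|\le c\kappa^{-4}$ satisfies*

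$$f_k\le C\sqrt\kappa\,e^{-ck/\sqrt\kappa}f_1.$$

*Proof.* Scale $A$ so that $\lambda_-=1$. Then $2f_k\le N_k\le2\kappa f_k$. Let $\phi_k$ be the angle between $D_k$ and $-g_k$, so that $\sec^2\phi_k=N_k\|D_k\|^2\le\kappa W_k$.

*The first step.* We have $0\le\tilde\omega\le3$ and $1/2\le1-\varepsilon\tilde\omega\le2$. By (8), $W_2\le26$. Also,

$$|\tilde\omega-1|N_2\le2|\varepsilon|N_1,\qquad N_1/\ell_1\le2\kappa,\qquad N_2/\ell_2\le\kappa\sec^2\phi_2\le26\kappa^2.$$

Hence (9) gives $|E_2|\le C\kappa^2|\varepsilon|$.

*The defect stays small.* For $k\ge3$, (5) gives

$$E_k=\omega_k\max\{1-\mu_k,0\}E_{k-1}.$$

Put $V_k=\sec\phi_k+\tan\phi_k$. Since $g_k\perp D_{k-1}$, we have $\omega_k\le1+\sin\phi_{k-1}$ and $\tan\phi_k=\omega_k\mu_k\sec\phi_{k-1}$. Therefore

$$\omega_k(1-\mu_k)\le\cos\phi_{k-1}\,(V_{k-1}-\tan\phi_k)\le V_{k-1}/V_k.$$

The last inequality is equivalent to $(V_k-V_{k-1})^2\ge0$, because $2V_k\tan\phi_k=V_k^2-1$ and $2V_{k-1}\sec\phi_{k-1}=V_{k-1}^2+1$. Thus $|E_k|V_k$ is nonincreasing, and

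$$|E_k|\le\bar E:=C\kappa^{5/2}|\varepsilon|.$$

By the choice of $c$, we may make $\kappa\bar E$ smaller than any fixed constant. Writing $\pi_k=f_k/f_{k-1}$ and using $\ell_{k-1}\le2f_{k-1}$, we also have

$$|\omega_k-1|\le|\cos\theta_k|\le|E_{k-1}|\,\pi_k^{-1/2}. \tag{27}$$

*The quantity $W_k$ stays bounded.* We show by induction that $Q_k\le33$, which by (4) implies $W_k\le40$. Initially $Q_2<32$.

If $\pi_k\le1/160$, then (6) gives $W_k\le2$, so $Q_k\le4$. Otherwise $\mu_k\ge1/(13\sqrt\kappa)$, and (27) gives $|\omega_k-1|\le13|E_{k-1}|$. The formula for $E_k$ and (7) then yield

$$|E_k|\le\Big(1-\frac1{26\sqrt\kappa}\Big)|E_{k-1}|,\qquad Q_k\le Q_{k-1}+C|E_{k-1}|.$$

Over any block of consecutive steps of this second kind, $Q_k$ increases by at most $C\sqrt\kappa\,\bar E\le1$. This completes the induction.

*The rate.* Put $\gamma=1/\sqrt{40\kappa}$. If $\omega_k^2\ge e^{-\gamma/2}$, Lemma 11 gives $\Psi_k\le e^{-\gamma/2}\Psi_{k-1}$. Otherwise (27) gives $\pi_k\le C\kappa\bar E^2$, and then

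$$\Psi_k/\Psi_{k-1}\le N_k\|D_{k-1}\|^2\le\kappa\pi_kW_{k-1}\le C\kappa^2\bar E^2\le1/2.$$

So $\Psi_k\le e^{-\gamma(k-2)/2}\Psi_2$. Since $\Psi_2\le f_3N_2\le2\kappa f_1^2$, the second inequality of Lemma 11 gives the result. □

## 5. Conclusions

On strictly convex quadratics, with one inexact step followed by exact searches, the formulas compare as follows.

(a) For large $\kappa$ and unrestricted dimension, the worst-case asymptotic rate of WYL, MHS and MDL is $1-\Theta(1/\kappa)$ under every positive bound on the error. With no error, they terminate finitely.

(b) On the problems that prove (a), FR, DY, HS and DL remain accelerated after the same error. The slowdown there is caused by the angle factor.

(c) Replacing $\mu_k$ by $\min\{\mu_k,1\}$ in the MHS formula restores acceleration on every such quadratic, for errors up to $c\kappa^{-4}$.

The constants in Theorem 9 are large and have not been optimized. Lemma 6 shows amplification for every sufficiently small nonzero error on the problems (11), but the permanent slowdown uses tuned parameters. We make no claim about typical problems or about floating-point runs.

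## References

[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[2] Y.-H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[3] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[4] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[5] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Applied Mathematics and Computation*, vol. 183, pp. 1341–1350, 2006.

[6] S. Yao, Z. Wei, and H. Huang, "A note about WYL's conjugate gradient method and its applications," *Applied Mathematics and Computation*, vol. 191, pp. 381–388, 2007.

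[7] S. Yao, X. Lu, and Z. Wei, "A conjugate gradient method with global convergence for large-scale unconstrained optimization problems," *Journal of Applied Mathematics*, 2013.

[8] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[9] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM Journal of Research and Development*, vol. 16, pp. 431–433, 1972.

[10] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[11] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra and Its Applications*, vol. 113, pp. 7–63, 1989.

[12] Z. Strakoš and P. Tichý, "On error estimation in the conjugate gradient method and why it works in finite precision computations," *Electronic Transactions on Numerical Analysis*, vol. 13, pp. 56–80, 2002.

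[13] A. V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM Journal on Matrix Analysis and Applications*, vol. 29, pp. 1267–1280, 2007.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530.

[16] P. Zgliczyński and M. Gidea, "Covering relations for multidimensional dynamical systems," *Journal of Differential Equations*, vol. 202, pp. 32–58, 2004.

[17] S. Karimi and S. Vavasis, "Detecting and correcting the loss of independence in nonlinear conjugate gradient," arXiv:1202.1479.
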